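\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\loss}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\X}{\mathsf x}
\newcommand{\Y}{\mathsf y}
\allowdisplaybreaks

\title{The Worst-Case Bias of Sharpness-Aware Minimization\\ Is Logarithmic in the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a constant learning rate $\eta$ and perturbation radius $\rho$, Sharpness-Aware Minimization (SAM) minimizes a smooth, strongly convex loss only up to an additive bias. Dai, Ahn and Sra (NeurIPS 2023) gave a bound on this bias that is linear in the condition number $\kappa$. We determine the worst-case bias up to absolute constants at every stable learning rate. For $\beta$-smooth losses and $h=\eta\beta\in(0,2)$, it is
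\[
\Theta\left(\beta\rho^2\left[\frac{h^2}{(2-h)^2}+\frac{\log(1+\kappa h^2)}{2-h}\right]\right).
\]
The upper bound is non-asymptotic and concerns the last iterate. The lower bound comes from attracting periodic orbits, so it holds on an open set of initializations. We also show that the best constant learning rate for a long horizon $T$ gives an error of order $\kappa^3\beta\rho^2/T^2$, times an explicit factor that depends on the initial gap. This closes the gap between $\kappa^2$ and $\kappa^5$ left by Si and Yun (NeurIPS 2023).
\end{abstract}

\section{Introduction}

\emph{Sharpness-Aware Minimization (SAM)} was introduced by \citet{foret} to improve the generalization of neural networks. Given a loss $\loss$, a learning rate $\eta>0$ and a perturbation radius $\rho>0$, it iterates
\begin{equation}\label{eq:sam}
w_{t+1}=w_t-\eta\nabla\loss\left(w_t+\rho\frac{\nabla\loss(w_t)}{\norm{\nabla\loss(w_t)}}\right),
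\end{equation}
with the perturbation set to zero when the gradient vanishes. The normalization keeps the perturbation from shrinking near a minimizer $w^\star$, so the gap $\Delta_t=\loss(w_t)-\loss(w^\star)$ need not tend to zero. We call $\limsup_t\Delta_t$ the \emph{bias}.

Let $\mathcal F_{\alpha,\beta}$ be the class of $\alpha$-strongly convex, $\beta$-smooth losses on Euclidean spaces of any finite dimension, and write
\[
\kappa=\beta/\alpha,\qquad h=\eta\beta,\qquad q=1-\alpha\eta(2-\eta\beta).
\]
The stability theorem of \citet[Theorem 1]{dai} states that, on this class and for $h<2$,
\begin{equation}\label{eq:old}
\Delta_t\le q^t\Delta_0+\beta\rho^2\,\frac{\kappa h}{2(2-h)}.
\end{equation}
The first term is the usual guarantee for gradient descent. The second suggests that normalization is expensive on ill-conditioned problems. Yet the limit cycle of SAM on a quadratic does not depend on $\kappa$ at all \citep{bartlett}. We therefore ask:
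\begin{center}
\textbf{\emph{How large can the bias of SAM be on a smooth, strongly convex loss?}}
\end{center}

\subsection{Motivating Examples and Our Contributions}\label{sec:examples}

Two examples show the two sources of bias.
\begin{enumerate}
\item \textbf{SAM oscillates.} On $\loss(w)=\beta w^2/2$ we have $|w_{t+1}|=\big|h\rho-(1-h)|w_t|\big|$ for $w_t\neq0$. For $h\in(0,2)$, the points $\pm h\rho/(2-h)$ form an attracting two-cycle with gap
\begin{equation}\label{eq:quad}
\beta\rho^2\,\frac{h^2}{2(2-h)^2}.
\end{equation}
Taking $\alpha=\beta$ shows that \eqref{eq:old} needs a correction for every $h\in(1,2)$. Its proof uses $\eta-\eta^2\beta\ge0$, and is valid for $h\le1$.

\item \textbf{SAM drifts uphill.} While SAM oscillates across a valley, it moves toward places where the valley is wider. If the floor of the valley slopes gently, this drift can hold the iterates far above the minimum. We construct a planar loss on which the bias is larger than \eqref{eq:quad} by a factor of almost $\kappa$.
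\end{enumerate}

\noindent\textbf{Overview of our contributions.}
\begin{enumerate}
\item In Section~\ref{sec:main} we determine the worst-case bias, up to absolute constants, for all $\kappa\ge1$ and $h\in(0,2)$. At $\eta=1/\beta$, for example, the factor $\kappa$ in \eqref{eq:old} becomes $\log(1+\kappa)$, and the logarithm is necessary.
\item In Section~\ref{sec:small} we find the exact leading constant for small learning rates and large $\kappa$.
\item In Section~\ref{sec:tuned} we obtain matching bounds for SAM with an optimally tuned constant learning rate.
\end{enumerate}

\subsection{Related Work}

\textbf{SAM on strongly convex losses.}
Besides \citet{dai}, the closest work is by \citet{si}. For a tuned learning rate they bound the \emph{best} of $T$ iterates by $\tilde O(\kappa^5\beta\rho^2/T^2)$ plus an exponentially small term. They also prove a lower bound $\Omega(\kappa^2\beta\rho^2/T^2)$ using quadratics, and suggest that other losses might improve it. \citet{arata} obtains a last-iterate recursion for Polyak--\L ojasiewicz (PL) losses with an extra decrease proportional to $\sqrt{\Delta_t}$, assuming a curvature condition, bounded third derivatives, and small $\eta$ and $\rho$. The upper bound in our Theorem~\ref{thm:tuned} uses a decrease of the same kind, without assumptions on third derivatives or on $\rho$.

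\medskip\noindent\textbf{Other analyses of SAM.}
\citet{oik25} prove linear convergence to a neighborhood under the PL condition, and \citet{khanh} treat diminishing parameters. \citet{adly} and \citet{oik26} exhibit the non-vanishing error on a scalar quadratic and remove it by modifying the perturbation. The two-cycle and the drift toward flatter regions were analyzed by \citet{bartlett} and \citet{wen}. We know of no earlier bound on the bias, upper or lower, that is logarithmic in $\kappa$.

\medskip\noindent\textbf{Last iterates and cycles.}
Our upper bound adapts the suffix-averaging argument of \citet{shamir}. Our lower bound uses the interpolation method of \citet{taylor}; building cycles by interpolation is the approach of \citet{goujaud}. A maximum of affine functions was used by \citet{harvey} to make the last iterate of the subgradient method lose a logarithm, and our staircase is in that spirit. The additional difficulty here is to make SAM climb it infinitely often on a single smooth loss.

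\section{Bias at Every Stable Learning Rate}\label{sec:main}

Define
\[
\Phi(h,\kappa)=\frac{h^2}{(2-h)^2}+\frac{\log(1+\kappa h^2)}{2-h}.
\]

\begin{theorem}[Worst-Case Bias]\label{thm:main}
There are absolute constants $C,c>0$ such that the following holds for all $0<\alpha\le\beta$, $0<\eta<2/\beta$ and $\rho>0$.
\begin{enumerate}
\item \textbf{Upper bound.} For every $\loss\in\mathcal F_{\alpha,\beta}$, every $w_0$ and every $t\ge0$,
\[
\Delta_t\le C\,q^t\Delta_0+C\,\beta\rho^2\,\Phi(h,\kappa).
\]
\item \textbf{Lower bound.} There are a loss $\loss\in\mathcal F_{\alpha,\beta}$ and a nonempty open set of initializations for which
\[
\limsup_{t\to\infty}\Delta_t\ge c\,\beta\rho^2\,\Phi(h,\kappa).
\]
\end{enumerate}
\end{theorem}

Table~\ref{tab} lists the three regimes. In particular, the qualitative conclusion of \citet{dai} is correct: SAM is stable for all $\eta<2/\beta$ and all $\rho$.

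\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{Order of the bias, in units of $\beta\rho^2$.}\label{tab}
\begin{tabular}{|c|c|c|c|}\hline
 & $h\le\kappa^{-1/2}$ & $\kappa^{-1/2}\le h\le1$ & $1<h<2$\\\hline
Bound \eqref{eq:old} & $\kappa h$ & $\kappa h$ & not valid in general\\\hline
Quadratic example \eqref{eq:quad} & $h^2$ & $h^2$ & $(2-h)^{-2}$\\\hline
Worst case (Theorem~\ref{thm:main}) & $\kappa h^2$ & $\log(1+\kappa h^2)$ & $(2-h)^{-2}+(2-h)^{-1}\log\kappa$\\\hline
\end{tabular}
\end{table}

The complete proof is in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{proof}[Proof Sketch]
Scale so that $\beta=\rho=1$. A SAM step satisfies the basic inequality of a subgradient method, for a modified loss and with an additive error $1/(2-h)$ (Lemma~\ref{lem:compare}). Long averages of the modified loss are therefore $O(1/(2-h))$, and halving the averaging window costs another $O(1/(2-h))$. After about $\log(1+\kappa h^2)$ halvings the window is short enough to control the last iterate.

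For the lower bound, we build a convex function on which an approximate subgradient method climbs about $\log(\kappa h^2(2-h))$ stairs, each of height of order $1/(2-h)$, and then returns to its starting point (Lemma~\ref{lem:stairs}). We then add coordinates that oscillate quickly and act as a clock. They create enough slack in the interpolation inequalities to absorb the subgradient errors, so the whole motion becomes an exact, attracting cycle of SAM (Lemma~\ref{lem:clock}).
\end{proof}

\section{Exact Leading Constant for Small Learning Rates}\label{sec:small}

In the first regime of Table~\ref{tab} we can be more precise, and two dimensions suffice.

\begin{theorem}[Small Learning Rates]\label{thm:small}\leavevmode
\begin{enumerate}
\item \textbf{Upper bound.} If $h\le1$, then for every $\loss\in\mathcal F_{\alpha,\beta}$, $w_0$ and $t$,
\[
\Delta_t\le q^t\Delta_0+\frac{\beta\rho^2h^2}{2}\max\left\{1,\frac{\kappa}{(2-h)^2}\right\}.
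\]
\item \textbf{Lower bound.} For all $\kappa\ge1$ and $h\in(0,2)$, some $\loss\in\mathcal F_{\alpha,\beta}$ in dimension at most two has an attracting two-cycle whose points both have gap at least $c\beta\rho^2\min\{\kappa h^2,1\}$, with $c>0$ absolute. As $\kappa\to\infty$ and $\kappa h^2\to0$, this gap can be made $(\frac18-o(1))\beta\rho^2\kappa h^2$.
\end{enumerate}
\end{theorem}

In this limit the worst-case bias is thus $(1+o(1))\,\eta^2\beta^4\rho^2/(8\alpha)$. Part 1 has exactly the transient term of \eqref{eq:old}, and its bias term is never larger.

\section{Case Study: Tuning the Learning Rate}\label{sec:tuned}

A smaller learning rate reduces the bias but delays the arrival near $w^\star$. The next result resolves this trade-off for long horizons. It is proved in Appendix~\ref{app:tuned}.

\begin{theorem}[Optimally Tuned SAM]\label{thm:tuned}
Fix $0<\alpha\le\beta$ and $\rho,\Delta>0$, and let $\Lambda=\log\big(1+\sqrt{2\Delta/\alpha}/\rho\big)$.
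\begin{enumerate}
\item \textbf{Upper bound.} Let $T\ge8\kappa\Lambda$ and $\eta=2\Lambda/(\alpha T)$. For every $\loss\in\mathcal F_{\alpha,\beta}$ and $w_0$ with $\Delta_0\le\Delta$,
\[
\sup_{t\ge T}\Delta_t\le10\,\kappa^3\beta\rho^2\Lambda^2/T^2.
\]
\item \textbf{Lower bound.} For all $T\ge T_0(\kappa,\Lambda)$ and every $\eta>0$, there are $\loss\in\mathcal F_{\alpha,\beta}$ in dimension at most two and $w_0$ with $\Delta_0\le\Delta$ such that, with $c>0$ absolute,
\[
\min_{t\le T}\Delta_t\ge c\,\kappa^3\beta\rho^2\Lambda^2/T^2.
\]
\end{enumerate}
\end{theorem}

Compared with \citet{si}, the power of $\kappa$ falls from five to three in the upper bound and rises from two to three in the lower bound. The upper bound also holds for the last iterate and has no factor $\log T$.

\section{Conclusion}

The worst-case bias of SAM on smooth, strongly convex losses is the sum of an oscillation term, which is visible on quadratics, and a drift term, which is not. The drift term grows linearly in $\kappa$ until it reaches the order of $\beta\rho^2$, and logarithmically after that. Our logarithmic examples use a dimension that grows with the parameters, and we do not determine the worst case in a fixed dimension. We have also not optimized the constants in Theorem~\ref{thm:main}, including the one in front of $q^t\Delta_0$.

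\begin{thebibliography}{99}\small
\bibitem[Adly and Le(2026)]{adly} S. Adly and B. K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692, 2026.
\bibitem[Andriushchenko and Flammarion(2022)]{af} M. Andriushchenko and N. Flammarion. Towards understanding sharpness-aware minimization. \emph{ICML}, 2022.
\bibitem[Arata(2026)]{arata} S. Arata. Understanding and enhancing the phase-dependent acceleration of SAM. arXiv:2612.23798, 2026.
\bibitem[Bartlett et~al.(2023)]{bartlett} P. L. Bartlett, P. M. Long, and O. Bousquet. The dynamics of sharpness-aware minimization: Bouncing across ravines and drifting towards wide minima. \emph{JMLR}, 24, 2023.
\bibitem[Dai et~al.(2023)]{dai} Y. Dai, K. Ahn, and S. Sra. The crucial role of normalization in sharpness-aware minimization. \emph{NeurIPS}, 2023. arXiv:2305.15287.
\bibitem[Foret et~al.(2021)]{foret} P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. \emph{ICLR}, 2021.
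\bibitem[Goujaud et~al.(2023)]{goujaud} B. Goujaud, A. Dieuleveut, and A. Taylor. Counter-examples in first-order optimization: a constructive approach. arXiv:2303.10503, 2023.
\bibitem[Harvey et~al.(2019)]{harvey} N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. \emph{COLT}, 2019.
\bibitem[Khanh et~al.(2024)]{khanh} P. D. Khanh, H.-C. Luong, B. S. Mordukhovich, and D. B. Tran. Fundamental convergence analysis of sharpness-aware minimization. \emph{NeurIPS}, 2024.
\bibitem[Nesterov(2004)]{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Oikonomou and Loizou(2025)]{oik25} D. Oikonomou and N. Loizou. Sharpness-aware minimization: General analysis and improved rates. \emph{ICLR}, 2025.
\bibitem[Oikonomou and Loizou(2026)]{oik26} D. Oikonomou and N. Loizou. Curvature-scaled sharpness-aware minimization: Convergence beyond smoothness. arXiv:2610.29192, 2026.
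\bibitem[Shamir and Zhang(2013)]{shamir} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. \emph{ICML}, 2013.
\bibitem[Si and Yun(2023)]{si} D. Si and C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. \emph{NeurIPS}, 2023. arXiv:2306.09850.
\bibitem[Taylor et~al.(2017)]{taylor} A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Mathematical Programming}, 161, 2017.
\bibitem[Wen et~al.(2023)]{wen} K. Wen, T. Ma, and Z. Li. How does sharpness-aware minimization minimize sharpness? \emph{ICLR}, 2023.
\end{thebibliography}

\appendix

\section{Notation and Basic Properties}\label{app:basic}

Replace $\loss$ by $f(x)=(\loss(w^\star+\rho x)-\loss(w^\star))/(\beta\rho^2)$. From now on, $\beta=\rho=1$, $\alpha=1/\kappa$, and the learning rate is $h$. In the upper bounds, $f$ has minimum value $0$ at the origin. Put
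\[
\delta=2-h,\qquad \gamma=h\delta\in(0,1],\qquad\text{so that}\quad q=1-\alpha\gamma .
\]
The symbols $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide absolute constants only. For the iterates $x_t$, write
\[
f_t=f(x_t),\quad g_t=\nabla f(x_t),\quad r_t=\norm{g_t},\quad u_t=g_t/r_t,\quad y_t=x_t+u_t,\quad G_t=\nabla f(y_t),
\]
with $u_t=0$ if $r_t=0$. Thus $x_{t+1}=x_t-hG_t$. We use $r_t^2\ge2\alpha f_t$, $\frac\alpha2\norm x^2\le f(x)\le\frac12\norm x^2$, and the inequalities \citep[Theorems 2.1.5 and 2.1.12]{nesterov}
\begin{gather}
f(v)\ge f(y)+\inp{\nabla f(y)}{v-y}+\tfrac12\norm{\nabla f(v)-\nabla f(y)}^2,\label{eq:coco}\\
\inp{\nabla f(y)-\alpha y}{y-\nabla f(y)}\ge0.\label{eq:sector}
\end{gather}

\begin{lemma}[Descent]\label{lem:descent}
Let $s_t=\inp{G_t-g_t}{u_t}$. Then $s_t\in[0,1]$, and $s_t\ge\alpha$ if $r_t>0$. Moreover $\norm{G_t}\ge r_t$, and
\begin{equation}\label{eq:descent}
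f_{t+1}\le f_t-\frac\gamma2r_t^2+hs_t\Big(\frac h2-(1-h)r_t\Big).
\end{equation}
\end{lemma}
\begin{proof}
The bounds on $s_t$ follow from smoothness and strong convexity. Adding two copies of \eqref{eq:coco} gives $\norm{G_t-g_t}^2\le s_t$. Hence $\inp{g_t}{G_t}=r_t^2+r_ts_t$ and $r_t^2\le\norm{G_t}^2\le r_t^2+2r_ts_t+s_t$. Substitute these into $f_{t+1}\le f_t-h\inp{g_t}{G_t}+\frac{h^2}2\norm{G_t}^2$.
\end{proof}

\begin{remark}
For a step of radius $\varrho$, the last term of \eqref{eq:descent} becomes $hs_t\varrho(h\varrho/2-(1-h)r_t)$. Unnormalized SAM \citep{af} has $\varrho=\rho\beta r_t$, in terms of its original parameters. Checking $s_t=0$ and $s_t=1$ shows that it decreases $f$ by at least $\frac12r_t^2\min\{h(2-h),h'(2-h')\}$, where $h'=\eta\beta(1+\rho\beta)$. It therefore converges linearly on all of $\mathcal F_{\alpha,\beta}$ when $h'<2$, so the divergence threshold in the second part of \citet[Theorem 1]{dai} cannot be lowered.
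\end{remark}

\begin{lemma}[Distance]\label{lem:dist}
For all $t$, $\norm{x_t}^2\le4\kappa q^tf_0+8\kappa/\delta^2$.
\end{lemma}
\begin{proof}
Inequality \eqref{eq:sector} says $\norm{G_t-\frac{1+\alpha}2y_t}\le\frac{1-\alpha}2\norm{y_t}$. Any two vectors of equal length are related by a symmetric orthogonal matrix. Hence $G_t=H_ty_t$ for a symmetric $H_t$ with spectrum in $[\alpha,1]$. Split $x_t=x_t'+x_t''$, where $x_0'=x_0$, $x_0''=0$, and
\[
x'_{t+1}=(I-hH_t)x'_t,\qquad x''_{t+1}=(I-hH_t)x''_t-hH_tu_t.
\]
For an eigenvalue $\lambda$ of $H_t$, let $m=|1-h\lambda|$. Then $1-m^2=h\lambda(2-h\lambda)\ge\lambda\gamma$, so $m^2\le q$ and $1-m\ge\lambda\gamma/2$. The first bound gives $\norm{x'_t}^2\le2\kappa q^tf_0$. The second gives, for real $a,b$,
\[
(ma+h\lambda b)^2\le ma^2+\frac{h^2\lambda^2}{1-m}b^2\le\Big(1-\frac{\alpha\gamma}2\Big)a^2+\frac{2h}\delta b^2 .
\]
Summing over an eigenbasis yields $\norm{x''_{t+1}}^2\le(1-\alpha\gamma/2)\norm{x''_t}^2+2h/\delta$. Thus $\norm{x''_t}^2\le4\kappa/\delta^2$, and the claim follows from $\norm{x_t}^2\le2\norm{x_t'}^2+2\norm{x_t''}^2$.
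\end{proof}

\section{Omitted Proofs of the Upper Bounds}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:small}, Part 1}

Let $h\le1$ and $B=\frac{h^2}2\max\{1,\kappa/\delta^2\}$. By \eqref{eq:descent} and $r_t^2\ge2\alpha f_t$,
\[
f_{t+1}\le\psi(f_t),\qquad \psi(v)=qv+h\Big[\frac h2-(1-h)\sqrt{2\alpha v}\Big]_+ .
\]
If $v\ge B$, then $\sqrt{2\alpha v}\ge h/\delta$, so $\psi(v)\le qv+h^3/(2\delta)\le qv+(1-q)B$. In particular $\psi(B)\le B$. Since $\psi$ is convex and $\psi(0)=h^2/2\le B$, we have $\psi\le B$ on $[0,B]$. Therefore $[f_{t+1}-B]_+\le q[f_t-B]_+$, which gives $f_t\le q^tf_0+B$. \qed

\subsection{Averages of a Modified Loss}

Define
\[
P(v)=v-\nabla f(v),\qquad F(v)=f(v)-\tfrac12\norm{\nabla f(v)}^2,\qquad \Psi_t=F(x_t)+\tfrac\delta4r_t^2 .
\]
Smoothness gives $0\le f(P(v))\le F(v)$, so $0\le F(x_t)\le\Psi_t\le f_t$. Expanding the square shows that \eqref{eq:coco} is equivalent to
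\begin{equation}\label{eq:F}
F(v)\ge F(y)+\inp{\nabla f(y)}{P(v)-P(y)}.
\end{equation}

\begin{lemma}[Comparison]\label{lem:compare}
For every point $v$ and every $t$,
\[
\norm{x_{t+1}-P(v)}^2\le\norm{x_t-P(v)}^2-2h\big(\Psi_t-F(v)-1/\delta\big).
\]
\end{lemma}
\begin{proof}
Since $P(y_t)-P(x_t)=u_t-(G_t-g_t)$, inequality \eqref{eq:F} gives $F(y_t)\ge F(x_t)+r_t(1-s_t)\ge F(x_t)$. Using $x_t=P(y_t)+G_t-u_t$ and \eqref{eq:F} again,
\[
\inp{G_t}{x_t-P(v)}-\frac h2\norm{G_t}^2\ge F(x_t)-F(v)+\frac\delta2\norm{G_t}^2-\norm{G_t}.
\]
As $\norm{G_t}\le\frac\delta4\norm{G_t}^2+\frac1\delta$ and $\norm{G_t}\ge r_t$, the right side is at least $\Psi_t-F(v)-1/\delta$. Now expand $\norm{x_t-hG_t-P(v)}^2$.
\end{proof}

Set $n_0=\lceil2/\gamma\rceil$ and $N=\lceil2\kappa/\gamma\rceil\le3\kappa/\gamma$. Sum Lemma~\ref{lem:compare} with $v=x_a$, noting that $\norm{x_a-P(x_a)}=r_a$. For $n\ge n_0$ and $0\le m\le n$, we obtain
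\begin{equation}\label{eq:window}
\norm{x_{a+m}-P(x_a)}^2+2h\sum_{t=a}^{a+m-1}\Psi_t\le r_a^2+2hn\Big(F(x_a)+\frac1\delta\Big)\le2hn\Big(\Psi_a+\frac1\delta\Big).
\end{equation}

\begin{lemma}[Suffix Averages]\label{lem:suffix}
Let $\kappa\ge2$, $T\ge0$ and $n_0\le n\le N$. Then
\[
\frac1n\sum_{t=[T-n]_+}^{T-1}\Psi_t\le K_T(n):=2q^{T-N}f_0+\frac{4+\log(N/n)}\delta .
\]
Moreover, $q^{-N}\le64$.
\end{lemma}
\begin{proof}
The last claim follows from $\alpha\gamma N\le3$ and $1-x\ge4^{-x}$ on $[0,\frac12]$. If $T\le n$, the first claim follows from \eqref{eq:window} with $a=0$, because $q^{T-N}\ge1$.

Let $T>n$, and put $S_m=\frac1m\sum_{t=T-m}^{T-1}\Psi_t$. For $n_0<m\le T$, inequality \eqref{eq:window} gives $\Psi_{T-m}\ge S_m-1/\delta$. Hence
\[
S_{m-1}=\frac{mS_m-\Psi_{T-m}}{m-1}\le S_m+\frac1{\delta(m-1)},
\qquad\text{so}\qquad
S_n\le S_{\min\{T,N\}}+\frac{1+\log(N/n)}\delta .
\]
If $T\le N$, then $S_T\le f_0+1/\delta$ by \eqref{eq:window}. If $T>N$, Lemma~\ref{lem:compare} with $v=0$, Lemma~\ref{lem:dist} and $2hN\ge4\kappa/\delta$ give
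\[
S_N\le\frac{\norm{x_{T-N}}^2}{2hN}+\frac1\delta\le\delta q^{T-N}f_0+\frac3\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, Part 1}

If $\kappa h^2\le1$, then $h\le1$, and the claim follows from Theorem~\ref{thm:small} because $\kappa h^2\lesssim\Phi$. If $\kappa h^2>1$ and $\kappa<2$, then $\delta^{-2}\lesssim\Phi$, and it follows from Lemma~\ref{lem:dist}. Assume now that $\kappa h^2>1$ and $\kappa\ge2$, and fix $T$.

\medskip\noindent\textbf{Case $h\ge1/2$.}
We have $h|1-h|r_t\le\frac\gamma4r_t^2+h^2(1-h)^2/\gamma$ and $(1-h)^2=1-\gamma$. With $\theta=\gamma/2$, inequality \eqref{eq:descent} therefore implies
\[
f_{t+1}\le f_t-\frac\gamma4r_t^2+\frac h\delta\le(1-\theta)f_t+\theta\Psi_t+\frac h\delta .
\]
Unrolling from $a=[T-N]_+$ gives
\begin{equation}\label{eq:unroll}
f_T\le(1-\theta)^{T-a}f_a+\theta\sum_{j=1}^{T-a}(1-\theta)^{j-1}\Psi_{T-j}+\frac2{\delta^2}.
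\end{equation}
The first term is at most $q^{T-N}f_0+2/\delta^2$. This is clear if $a=0$. Otherwise it follows from Lemma~\ref{lem:dist} and $(1-\theta)^N\le e^{-\kappa}\le1/(2\kappa)$.

By Lemma~\ref{lem:suffix} and $\Psi_t\ge0$, the partial sums $\Sigma_n=\sum_{j=1}^{\min\{n,T-a\}}\Psi_{T-j}$ satisfy $\Sigma_n\le(n+n_0)K_T(n_0)$ for all $n\ge1$. So the second term of \eqref{eq:unroll} equals
\[
\theta^2\sum_{n\ge1}(1-\theta)^{n-1}\Sigma_n\le(1+\theta n_0)K_T(n_0)\le\tfrac52K_T(n_0).
\]
Since $N/n_0\le3\kappa/2$ and $h\ge1/2$, we conclude that $f_T\lesssim q^Tf_0+\delta^{-2}+\delta^{-1}\log\kappa\lesssim q^Tf_0+\Phi$.

\medskip\noindent\textbf{Case $h<1/2$.}
By \eqref{eq:descent}, we always have $f_{t+1}\le f_t+h^2/2$, and $f_{t+1}\le qf_t$ whenever $r_t\ge h$. If $r_t\ge h$ for all $t<T$, we are done. Otherwise let $\tau<T$ be the last time with $r_\tau<h$.

Take $n=\lceil2/(\gamma h^2)\rceil$ and $K=K_\tau(n)$. Then $n_0\le n\le N$, $2hn\le4/h^2$ and $N/n\le\frac32\kappa h^2$. There is an index $a\ge0$ with $\tau-n\le a\le\tau$ and $\Psi_a\le K$: use Lemma~\ref{lem:suffix} if $\tau\ge n$, and take $a=0$ otherwise. By convexity and \eqref{eq:window},
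\[
f_\tau\le f(P(x_a))+r_\tau\norm{x_\tau-P(x_a)}\le K+2\sqrt{K+1}\le2K+2 .
\]
Since $q\ge1/2$ and $\kappa h^2>1$, it follows that
\[
f_T\le q^{T-\tau-1}(2K+3)\lesssim q^Tf_0+1+\log(\kappa h^2)\lesssim q^Tf_0+\Phi .
\]
This completes the proof. \qed

\section{Omitted Proofs of the Lower Bounds}\label{app:lower}

\subsection{From Finite Data to Attracting Cycles}

For $\kappa>1$ let $\mu=1/(\kappa-1)$. A \emph{record} is a triple $(x,g,\phi)$, consisting of two vectors and a number. Its \emph{base point} is $p=x-g$, and its \emph{piece} is the function
\[
z\mapsto\phi+\inp g{z-p}+\tfrac\mu2\norm{z-p}^2 .
\]
The \emph{margin} from this record to a record $(x',g',\phi')$ with base point $p'$ is
\[
Q=\phi'-\phi-\inp g{p'-p}-\tfrac\mu2\norm{p'-p}^2 .
\]
The first part of the next lemma is a strict form of the interpolation theorem of \citet{taylor}.

\begin{lemma}[Interpolation]\label{lem:interp}
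Consider finitely many records such that the margin from each to every other is positive. Let $\varphi$ be the maximum of their pieces, and let $f(x)=\min_z\{\varphi(z)+\frac12\norm{x-z}^2\}$.
\begin{enumerate}
\item We have $f\in\mathcal F_{1/\kappa,1}$ and $\min f=\min\varphi$. For each record, $f(x)=\phi+\frac12\norm g^2$, $\nabla f(x)=g$, and $\nabla^2f=\alpha I$ near $x$.
\item Suppose that SAM has a cycle on $f$, that all its points $x_t$ and $y_t$ are points of records, and that $r_t\ge h/16$ and $\kappa\ge4$. Then the cycle is attracting.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\varphi$ is $\mu$-strongly convex. So the conjugate $f^*=\varphi^*+\frac12\norm\cdot^2$ is $1$-strongly convex and $(1+1/\mu)$-smooth, which gives $f\in\mathcal F_{1/\kappa,1}$. The equality of the minima is immediate. Since the margins are positive, $\varphi$ agrees with the piece of a record near its base point $p$. For $v$ near $x$, the minimum defining $f(v)$ is therefore attained at $z=p+(v-x)/(1+\mu)$, and $\nabla f(v)=v-z=g+\alpha(v-x)$. This proves part 1.

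The SAM map is thus continuously differentiable near each $x_t$, with Jacobian
\[
(1-h\alpha)I-\frac{h\alpha^2}{r_t}(I-u_tu_t^\top)
\]
at $x_t$. This symmetric matrix has norm less than one, because $h\alpha+h\alpha^2/r_t\le3/2$. So the return map is a contraction near $x_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}, Part 2}

Fix $\theta\in(0,\frac14]$, and put $\bar\theta=\sqrt{1-\theta^2}$, $s=\theta(1-\theta)$ and $r=(1-2\theta)h/2$. In $\R^2$ define
\[
x_\pm=(\pm hs/2,\ \kappa r\bar\theta),\qquad g_\pm=r(\pm\theta,\bar\theta),\qquad y_\pm=x_\pm+(\pm\theta,\bar\theta),\qquad G_\pm=(\pm s,0).
\]
Then $y_\pm=x_\pm+g_\pm/\norm{g_\pm}$ and $x_\pm-hG_\pm=x_\mp$. With $\phi=r^2\bar\theta^2/(2\mu)$, take the four records $(x_\pm,g_\pm,\phi)$ and $(y_\pm,G_\pm,\phi+s\theta^2/2)$. Their base points are, respectively,
\[
(\pm h\theta^2/2,\ r\bar\theta/\mu)\qquad\text{and}\qquad\big(\pm(\theta^2+hs/2),\ r\bar\theta/\mu+(1+r)\bar\theta\big).
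\]

Let $\kappa\to\infty$ and $\kappa h^2\to0$, so that $h,\mu\to0$. The margin between the two $x$-records is $\frac12h^2\theta^3(1-2\theta-\mu\theta)$. The margins between an $x$-record and a $y$-record tend to $s\theta^2/2$ in both directions, and those between the $y$-records tend to $2s\theta^2$. At the origin, the $x$-pieces equal $-\frac14h^2\theta^3(1-2\theta-\mu\theta/2)$, and the $y$-pieces tend to $-s\theta^2/2$.

Hence there is $\kappa_\theta\ge4$ such that all margins are positive and $\varphi(0)<0$ whenever $\kappa\ge\kappa_\theta$ and $\kappa h^2\le1/\kappa_\theta$. Lemma~\ref{lem:interp} then gives an attracting two-cycle with
\[
f(x_\pm)-\min f\ge\phi=(1-2\theta)^2(1-\theta^2)\,\frac{(\kappa-1)h^2}8 .
\]
Since $\theta$ is arbitrary, the asymptotic claim follows.

For general parameters, let $\kappa'=\min\{\kappa,1/(\kappa_{1/4}h^2)\}$. If $\kappa'\ge\kappa_{1/4}$, use the example above with $\theta=1/4$ and condition number $\kappa'\le\kappa$. Otherwise use \eqref{eq:quad}, whose gap is at least $h^2/8$. In both cases the gap is $\gtrsim\kappa'h^2\gtrsim\min\{\kappa h^2,1\}$. \qed

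\subsection{A Staircase for Approximate Subgradients}

\begin{lemma}[Staircase]\label{lem:stairs}
Let $E,\sigma>0$ be such that $E/(h\sigma^2)$ is a positive integer. Let $k\ge1$ be an integer and $D=3^kE/\sigma$. There are a convex, $\sigma$-Lipschitz function $U\colon\R^k\to[0,\infty)$ with $U(0)=0$, and a periodic sequence $z_{t+1}=z_t-hb_t$ with $z_0=0$, such that $\max_tU(z_t)\ge(k-1)E$ and, for all $t$,
\begin{equation}\label{eq:approx}
\norm{z_t}\le D,\quad\norm{b_t}\le\sigma,\quad U(z)\ge U(z_t)+\inp{b_t}{z-z_t}-2E\ \text{ whenever }\norm z\le D.
\end{equation}
\end{lemma}
\begin{proof}
The $k\times k$ matrix with unit diagonal and off-diagonal entries $-3^{-|i-j|}$ is strictly diagonally dominant, so it is a Gram matrix. Rescaling its vectors gives $\zeta_1,\dots,\zeta_k\in\R^k$ with
\[
\norm{\zeta_i}=3^{i-k}\sigma,\qquad\inp{\zeta_i}{\zeta_j}=-\norm{\zeta_i}^2\quad(i<j).
\]
Let $Z_0=0$ and $Z_i=Z_{i-1}-E\zeta_i/\norm{\zeta_i}^2$, so that $\norm{Z_i}\le D$. Define
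\[
\ell_j(z)=(j-2)E+\inp{\zeta_j}{z-Z_j},\qquad U=\max\{0,\ell_1,\dots,\ell_k\}.
\]
The prescribed inner products give
\begin{align*}
\ell_j(Z_i)&=(j-2)E+E-(j-i-1)E=iE&&(j>i),\\
\ell_j(Z_i)&=(j-2)E+E\sum_{l=j+1}^i\norm{\zeta_j}^2/\norm{\zeta_l}^2\le(i-2)E&&(j\le i).
\end{align*}
Thus $U(Z_i)=iE$ for $i<k$, and $U(Z_k)\le kE$. One period of the sequence has three phases.

\emph{Ascent.} For $i=1,\dots,k$, go from $Z_{i-1}$ to $Z_i$ with $b_t=\zeta_i$. This takes $9^{k-i}E/(h\sigma^2)$ steps, which is an integer. The convex function $U-\ell_i$ vanishes at $Z_{i-1}$ and is at most $2E$ at $Z_i$, so it is at most $2E$ on the segment. Together with $U\ge\ell_i$, this gives \eqref{eq:approx}.

\emph{Descent.} While $U(z_t)>E$, take $b_t\in\partial U(z_t)$. Then $\norm{z_{t+1}}^2\le\norm{z_t}^2-2hE+h^2\sigma^2\le\norm{z_t}^2-hE$. So \eqref{eq:approx} holds, and the phase ends after finitely many steps.

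\emph{Return.} Move to the origin along a straight line, in equal steps so small that $\norm{b_t}\le\min\{\sigma,E/(2D)\}$. Convexity gives $U(z_t)\le E$. Hence $U(z_t)+\inp{b_t}{z-z_t}-2E\le0\le U(z)$ for $\norm z\le D$.
\end{proof}

\subsection{SAM Follows the Staircase}

\begin{lemma}[Simulation]\label{lem:clock}
There is an absolute constant $\eps\in(0,\frac1{16}]$ with the following property. In the setting of Lemma~\ref{lem:stairs}, suppose that
\[
E=\eps/\delta,\qquad\sigma\le\eps h,\qquad\mu\le\eps\delta^2,\qquad\mu D^2\le E .
\]
Then some $f\in\mathcal F_{1/\kappa,1}$ has an attracting SAM cycle with $f(x_t)-\min f\ge U(z_t)$ for all $t$.
\end{lemma}
\begin{proof}
Note that $\kappa\ge5$ and $\mu D\le E/D\le\sigma$. Let $V=U+\mu\norm\cdot^2$, and choose $a_t\in\partial V(z_t)$ periodically, with $a_0=0$. Then $\norm{a_t}\le3\sigma$. The constants hidden below do not depend on $\eps$.

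\medskip\noindent\textbf{Step 1: the clock.}
Let $n=\lceil4/\delta\rceil\le6/\delta$, and let $M\ge4n+4$ be an even multiple of the period of $(z_t)$. Time indices are taken modulo $M$, and $|j|$ is the cyclic distance from $j$ to $0$. With $(e_t)$ the standard basis of $\R^M$, put
\[
v_t=\frac1{\sqrt n}\sum_{i=0}^{n-1}e_{t+2i},\qquad\nu_t=\frac{v_t-v_{t+1}}{\sqrt2},\qquad\omega_t=\frac{v_t+v_{t+1}}{\sqrt2}.
\]
The correlation $\chi(j)=\inp{v_t}{v_{t+j}}$ equals $[1-|j|/(2n)]_+$ for even $j$, and $0$ for odd $j$. So $\nu_t,\omega_t$ are orthogonal unit vectors, and
\[
\inp{\nu_t}{\nu_{t+j}}=\chi(j)-\frac{\chi(j+1)+\chi(j-1)}2,\qquad\inp{\nu_t}{\omega_{t+j}}=\frac{\chi(j+1)-\chi(j-1)}2 .
\]
Write $\xi_j=1-\inp{\nu_t}{\nu_{t+j}}$ and $J=\min\{|j|,2/\delta\}$, so that $J\ge1$ for $j\ne0$. For even $j$ we have $\xi_j=\min\{1,|j|/(2n)\}$, and for odd $j$ we have $\xi_j\ge1$. In both cases,
\begin{equation}\label{eq:clock}
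\xi_j\ge\frac{\delta J}{12},\qquad|\inp{\nu_t}{\omega_{t+j}}|\le\frac{\xi_j}{2n}.
\end{equation}

\noindent\textbf{Step 2: the records.}
There are two types of records, $\X$ and $\Y$. Set $W=h/(4\delta)$ and
\begin{align*}
\Gamma_\X&=W-\frac h{16},&\pi_\X&=\frac h{16},&\lambda_\X&=0,\\
\Gamma_\Y&=\frac1{2\delta}=W+\frac14,&\pi_\Y&=\frac34,&\lambda_\Y&=\frac{\Gamma_\X+\Gamma_\Y}2(\pi_\Y-\pi_\X).
\end{align*}
Then $\Gamma_\X\ge h/(8\delta)\ge h/16$, $\Gamma_\Y-\Gamma_\X\ge\frac14$ and $\pi_\Y-\pi_\X\ge\frac58$. In $\R^M\times\R^k$ define
\[
x_t=(\sqrt2Wv_t,\ z_t),\qquad g_t=(\Gamma_\X\nu_t,\ a_t),\qquad y_t=x_t+\frac{g_t}{\norm{g_t}},\qquad G_t=(\Gamma_\Y\nu_t,\ b_t).
\]
Since $h\Gamma_\Y=2W$, we have $x_{t+1}=x_t-hG_t$. The records at time $t$ are
\[
\big(x_t,\ g_t,\ \lambda_\X+V(z_t)\big)\qquad\text{and}\qquad\big(y_t,\ G_t,\ \lambda_\Y+V(z_t)\big).
\]
Let $\hat u_t=g_t/\norm{g_t}-(\nu_t,0)$, so that $\norm{\hat u_t}\le\norm{a_t}/\Gamma_\X\le24\eps\delta$. As $\sqrt2v_t=\omega_t+\nu_t$, the base points are
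\begin{equation}\label{eq:base}
\begin{aligned}
x_t-g_t&=(W\omega_t+\pi_\X\nu_t,\ z_t)-(0,a_t),\\
y_t-G_t&=(W\omega_t+\pi_\Y\nu_t,\ z_t)-(0,b_t)+\hat u_t .
\end{aligned}
\end{equation}

\noindent\textbf{Step 3: splitting a margin.}
Consider the margin $Q$ from the record of type $\tau$ at time $t$ to a different record, of type $\tau'$ at time $t'=t+j$. Let $\zeta=a_t$ if $\tau=\X$, and $\zeta=b_t$ if $\tau=\Y$. Define
\begin{align*}
Q_{\rm fast}&=\lambda_{\tau'}-\lambda_\tau-\Gamma_\tau\inp{\nu_t}{W\omega_{t'}+\pi_{\tau'}\nu_{t'}-W\omega_t-\pi_\tau\nu_t},\\
Q_{\rm slow}&=V(z_{t'})-V(z_t)-\inp\zeta{z_{t'}-z_t}-\mu\norm{z_{t'}-z_t}^2 .
\end{align*}
We claim that
\begin{equation}\label{eq:split}
Q\ge Q_{\rm fast}+Q_{\rm slow}-\begin{cases}O(\eps h^2)&\text{if }\tau=\tau'=\X,\\O(\eps)&\text{otherwise.}\end{cases}
\end{equation}
For the linear term of $Q$, every prescribed gradient has norm $O(1/\delta)$, and its $\R^k$-component has norm $O(\eps h)$. Its inner product with any correction $(0,a_i)$ or $(0,b_i)$ in \eqref{eq:base} is therefore $O(\eps^2h^2)$. Its inner product with any $\hat u_i$ is $O(\eps)$, and this correction occurs only for type $\Y$.

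For the quadratic term, write the difference of the base points as $(0,z_{t'}-z_t)+R$. Then $\norm R=O(h/\delta)$ if $\tau=\tau'=\X$, and $\norm R=O(1/\delta)$ otherwise. The quadratic term is at most $\mu\norm{z_{t'}-z_t}^2+\mu\norm R^2$, and $\mu\le\eps\delta^2$. This proves \eqref{eq:split}.

\medskip\noindent\textbf{Step 4: all margins are positive.}
If $\tau=\X$, then $Q_{\rm slow}\ge0$, because $V$ is $2\mu$-strongly convex. If $\tau=\Y$, then
\[
Q_{\rm slow}=U(z_{t'})-U(z_t)-\inp{b_t}{z_{t'}-z_t}+2\mu\inp{z_t}{z_{t'}-z_t}.
\]
By \eqref{eq:approx}, this is at least $-2E-4\mu D^2\ge-6\eps/\delta$. It is also at least $-4\sigma\norm{z_{t'}-z_t}\ge-4h\sigma^2|j|\ge-2\eps|j|$. Hence $Q_{\rm slow}\ge-3\eps J$.

Next, rewrite
\[
Q_{\rm fast}=\big[\lambda_{\tau'}-\lambda_\tau-\Gamma_\tau(\pi_{\tau'}-\pi_\tau)\big]+\Gamma_\tau\big(\pi_{\tau'}\xi_j-W\inp{\nu_t}{\omega_{t'}}\big).
\]
The square bracket vanishes if $\tau=\tau'$. Otherwise it equals $\frac12(\Gamma_\Y-\Gamma_\X)(\pi_\Y-\pi_\X)\ge\frac5{64}$. Since $W/n\le h/16\le\pi_{\tau'}$, \eqref{eq:clock} shows that the second term is at least $\delta\Gamma_\tau\pi_{\tau'}J/24$. Records of the same type have $j\neq0$, so
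\[
Q_{\rm fast}\ge\begin{cases}h^2/3072&\text{if }\tau=\tau'=\X,\\(1+J)/128&\text{if }\tau=\tau'=\Y,\\5/64+hJ/768&\text{if }\tau\ne\tau'.\end{cases}
\]
In the last case $hJ=2J-\delta J\ge2J-2$, so again $Q_{\rm fast}\gtrsim1+J$. By \eqref{eq:split}, every margin is positive once $\eps$ is a small enough absolute constant.

Lemma~\ref{lem:interp} now gives $f$, and $(x_t)$ is an attracting SAM cycle on it. Finally,
\[
f(x_t)-\min f\ge f(x_t)-f(x_0)=V(z_t)+\tfrac12\norm{a_t}^2\ge U(z_t).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, Part 2}

Let $\mathcal B$ be the supremum of $f(x)-\min f$ over all $f\in\mathcal F_{1/\kappa,1}$ and all points $x$ of attracting SAM cycles of $f$. Every initialization close enough to such a point has bias at least $f(x)-\min f$, so it suffices to prove $\mathcal B\gtrsim\Phi$. By \eqref{eq:quad} and Theorem~\ref{thm:small},
\begin{equation}\label{eq:easy}
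\mathcal B\gtrsim h^2/\delta^2+\min\{\kappa h^2,1\}.
\end{equation}
It remains to show that $\delta^{-1}\log(1+\kappa h^2)\lesssim\mathcal B$. If $\kappa h^2\le1$, then $\delta\ge1$, and \eqref{eq:easy} suffices. Assume $\kappa h^2>1$. Then \eqref{eq:easy} gives $\mathcal B\gtrsim\delta^{-2}$. Fix $\eps$ from Lemma~\ref{lem:clock}. If $\kappa<2/(\eps\delta^2)$, then $\log(1+\kappa h^2)\lesssim1/\delta$, and we are again done.

Suppose finally that $\kappa\ge2/(\eps\delta^2)$, so that $\mu\le2/\kappa\le\eps\delta^2$. Let $E=\eps/\delta$. Since $E/(\eps^2h^3)=1/(\eps\gamma h^2)\ge1$, we can choose $\sigma^2\in[\eps^2h^2/2,\eps^2h^2]$ so that $E/(h\sigma^2)$ is a positive integer. Put
\[
k=\Big\lfloor\log_9\frac{\sigma^2}{\mu E}\Big\rfloor,\qquad\text{and note that}\quad\frac{\sigma^2}{\mu E}\ge\frac{\eps\kappa h^2\delta}4 .
\]
If $k\ge1$, then $D=3^kE/\sigma$ satisfies $\mu D^2\le E$, so Lemmas~\ref{lem:stairs} and~\ref{lem:clock} give $\mathcal B\ge(k-1)E$. This inequality is trivial if $k<1$. Thus $\mathcal B\ge\frac\eps\delta\log_9(\eps\kappa h^2\delta/324)$, and
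\[
\frac{\log(1+\kappa h^2)}\delta\le\frac1\delta\log\frac{\eps\kappa h^2\delta}{324}+\frac1\delta\log\frac{648}{\eps\delta}\lesssim\mathcal B+\frac1{\delta^2}\lesssim\mathcal B .
\]
This completes the proof. \qed

\section{Omitted Proof for the Tuned Learning Rate}\label{app:tuned}

We prove Theorem~\ref{thm:tuned} in the units of Appendix~\ref{app:basic}, where $e^\Lambda=1+\sqrt{2\kappa\Delta}$.

\medskip\noindent\textbf{Upper bound.}
Here $h=2\kappa\Lambda/T\le1/4$. Put $R_t=\sqrt{2\kappa f_t}$, so that $r_t\ge\alpha R_t$. If $r_t\ge2h$, then $(1-h)r_t-h/2\ge r_t/2$, and Lemma~\ref{lem:descent} gives $f_{t+1}\le f_t-\frac h2(r_t^2+\alpha r_t)$. Hence $R_{t+1}^2\le R_t^2-h\alpha R_t(R_t+1)$. As $R_t>0$, concavity of the square root yields
\[
R_{t+1}+1\le(1-h\alpha/2)(R_t+1).
\]
If this held for all $t<T$, we would have $R_T+1\le(1-\Lambda/T)^Te^\Lambda<1$, which is impossible. So $r_\tau<2h$ for some $\tau<T$, and $f_\tau\le2\kappa h^2$. Theorem~\ref{thm:small}, applied from time $\tau$, gives $f_t\le\frac52\kappa h^2=10\kappa^3\Lambda^2/T^2$ for all $t\ge\tau$.

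\medskip\noindent\textbf{Lower bound.}
Let $h_0=\kappa\Lambda/(4T)$. We need examples with initial gap at most $\Delta$ whose gaps stay $\gtrsim\kappa h_0^2$ up to time $T$. Take $T$ so large that $\kappa^2h_0^2\le\min\{\frac14,\Delta,(e^{\Lambda/2}-1)^2\}$.
\begin{enumerate}
\item If $h\le h_0$, take $f(x)=\alpha x^2/2$ and $x_0=e^\Lambda-1$, so that $f_0=\Delta$. By induction, $x_t+1=(1-\alpha h)^te^\Lambda\ge e^{\Lambda/2}$ for $t\le T$. Therefore $f_t\ge\frac\alpha2(e^{\Lambda/2}-1)^2\ge\kappa h_0^2/2$.
\item If $h_0<h\le\sqrt\kappa h_0$, then $\kappa h^2\le1$. Start on the two-cycle of Theorem~\ref{thm:small}. Its gaps are $\gtrsim\kappa h_0^2$. By part 1 of that theorem, with $t\to\infty$, they are at most $\kappa h^2/2\le\Delta$.
\item If $h>\sqrt\kappa h_0$, take $f(x)=x^2/2$ and $x_0=\sqrt\kappa h_0/2$, so that $f_0=\kappa h_0^2/8\le\Delta$. We have $|x_{t+1}|=\big|h-(1-h)|x_t|\big|$ while $x_t\neq0$. For $h\ge1$, this is at least $h\ge x_0$. For $h<1$, the distance from $|x_t|$ to the fixed point $h/(2-h)\ge x_0$ does not increase. In both cases $|x_t|\ge x_0$, and so $f_t\ge\kappa h_0^2/8$ for all $t$. \qed
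\end{enumerate}

\end{document}
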